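# Offset widths of heterogeneous sets and the margin dimension of ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract**
Existing guarantees for heterogeneous ensembles charge a weighted average of the widths of the base classes. We ask whether averaging is the true law of combination, and we determine that law up to absolute constants. There are two ingredients. (i) The offset width, a localised form of the Gaussian width, is subadditive with constant one over Minkowski sums of convex sets, in any relative position. (ii) A reverse inequality holds for function classes that read different features. We apply these in two areas. (1) In dimensionality reduction, we obtain element-wise distortion bounds that trade additive error for relative error one component at a time. (2) In statistical learning, we bound the margin dimension of a weighted vote through a sum with one term per base class. When the classes read different features, the bound is tight for every choice of symmetric base classes, weights and margin. The weighted average is its linearisation: correct for diffuse weights, but polynomially loose in general.

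**Keywords** Heterogeneous ensembles · Margin bounds · Offset complexity · Random projection

## 1 Introduction

Let $S_1,\dots,S_m\subset\mathbb R^d$ be bounded sets, symmetric about the origin, with convex hulls $K_1,\dots,K_m$. With $\Delta_m$ the simplex, their convex union is

$$\overline{\mathbb S}=\bigcup_{\alpha\in\Delta_m}(\alpha_1K_1+\dots+\alpha_mK_m).\tag{1}$$

Reeve, Kabán and Bootkrajang (2024) charge an element with weights $\alpha$ the average $\sum_j\alpha_j\mathfrak G(S_j)$ of the Gaussian widths. This is the natural charge, because the width is additive over Minkowski sums.

In dimensionality reduction, the average bounds the additive error of a random projection. It does not explain why a sum of low dimensional pieces can be embedded with a purely relative error.

In statistical learning, the average gives a margin bound for weighted votes. However, the sample size needed for learning with margin $\rho$ is governed by the *margin dimension*, the number of points that the votes can shatter with that margin. This raises our question. *Can the margin dimension of a heterogeneous ensemble be computed from its base classes taken one at a time, and is averaging the way to do it?*

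Both problems concern the short vectors of (1), and they meet the same obstacle. A short vector in $K_1+K_2$ may be the sum of two long vectors that nearly cancel, so localising the sum does not localise its terms. We show that this cancellation costs nothing. For a symmetric convex set $K$ and a standard Gaussian vector $g$, let $\mathfrak D(K)=\mathbb E\sup_{v\in K}\{2\langle g,v\rangle-|v|^2\}$. We prove that

$$\mathfrak D(K_1+\dots+K_m)\le\mathfrak D(K_1)+\dots+\mathfrak D(K_m),\tag{2}$$

and that the right hand side answers the question above.

### 1.1 Related work

The averaged margin bound is due to Cortes et al. (2014), and Reeve et al. (2024) extended it to general convex unions. Koltchinskii and Panchenko (2005) gave bounds that adapt to the decay of the weights, and Høgsgaard (2026) obtained a margin bound that is tight for AdaBoost. Alon et al. (2021a) studied the margin dimension under the name $\gamma$-VC dimension, and showed that it can be much smaller than $\rho^{-2}$; see also da Cunha et al. (2026). Our concern is how this dimension behaves when arbitrary classes are combined.

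General bounds on the shattering dimension of a combination pass through covering numbers. They lose logarithmic factors (Mendelson and Vershynin 2003; Attias and Kontorovich 2024) or require regularity across scales (Rudelson and Vershynin 2006). In additive regression, cancellation is commonly controlled by conditions on the design (Koltchinskii and Yuan 2010; Sadhanala and Tibshirani 2019).

Offset complexities were developed by Liang et al. (2015). They are close to the statistical dimension of Amelunxen et al. (2014), which is approximately additive for *randomly rotated* cones. For sets in arbitrary position, the closest result we know is the Gaussian correlation inequality (Royen 2014). It says that $-\log\mathbb P(g\in B)$ is subadditive over intersections of symmetric convex sets $B$. That quantity is infinite for a hyperplane, whereas ours must count a hyperplane as one constraint. To our knowledge (2) is new.

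The auxiliary function in our proof is a value function of the martingale Benamou–Brenier problem (Backhoff-Veraguas et al. 2020), although no result from that theory is needed. Sharing a budget of order $n$ among constraints is an idea from partial colouring (Spencer 1985).

### 1.2 Contributions

Our general results are the following.

- Offset widths are subadditive under infimal convolution of convex penalties. This covers Minkowski sums and convex unions (Theorems 1 and 2).
- For classes that read different features, the inequality reverses up to constants, until the sum reaches the sample size (Lemma 3).

They have consequences in both application areas.

- In dimensionality reduction, we localise the norm preservation bound of Reeve et al. (Theorem 3).
- In statistical learning, we characterise the margin dimension of votes with given weights (Theorem 4), and bound the extra cost of learning the weights (Theorem 5). For random projection ensembles the answer is explicit (Corollary 1).

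## 2 Theory

We write $|\cdot|$ for the Euclidean norm, $g$ for a standard Gaussian vector, and $\mathfrak G(S)=\mathbb E\sup_{s\in S}\langle g,s\rangle$. Unless stated otherwise, $c,C$ are positive absolute constants that may change between occurrences.

**Definition 1** *(Offset width)* A *penalty* is a convex function $\varphi:\mathbb R^d\to[0,\infty]$ that is finite somewhere. Its offset width is

$$\mathfrak D(\varphi):=\sup_{y\in\mathbb R^d}\mathbb E\sup_{v\in\mathbb R^d}\big\{2\langle g,v-y\rangle-|v-y|^2-2\varphi(v)\big\}\le d.$$

For a convex set $K$, we write $\mathfrak D(K)$ for the offset width of the penalty that is $0$ on $K$ and $\infty$ elsewhere.

With $u_\varphi(z):=\sup_v\{\langle z,v\rangle-|v|^2/2-\varphi(v)\}$, we have

$$\mathfrak D(\varphi)=2\sup_y\big\{\mathbb E\,u_\varphi(y+g)-|y|^2/2\big\}.\tag{3}$$

The expression in braces is concave in $y$, because $|z|^2/2-u_\varphi(z)=\inf_v\{|z-v|^2/2+\varphi(v)\}$ is convex. For even $\varphi$ the supremum is therefore attained at $y=0$, in agreement with the Introduction.

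**Example 1** *(Subspaces and small sets)* The offset width of a subspace is its dimension. A symmetric convex set of radius $r$ satisfies

$$2\mathfrak G(K)-r^2\le\mathfrak D(K)\le2\mathfrak G(K).\tag{4}$$

**Example 2** *(Cubes)* Let $P$ be an orthogonal projection and $\beta\in(0,1]$. The choice $v=\beta P\,\mathrm{sign}(g)$ gives

$$\mathfrak D\big(P[-\beta,\beta]^d\big)\ge\big(2\beta\sqrt{2/\pi}-\beta^2\big)\operatorname{tr}P\ge\tfrac12\beta\operatorname{tr}P.\tag{5}$$

**Example 3** *(Sets with a price)* Let $K$ be bounded, symmetric and convex, and let $\lambda\ge0$. The penalty $\varphi(v)=\inf\{\lambda a:a\ge0,\ v\in aK\}$ is the support function of $B=\{z:\sup_{v\in K}\langle z,v\rangle\le\lambda\}$. Hence $\sup_{|v|\le1}\{\langle g,v\rangle-\varphi(v)\}=\operatorname{dist}(g,B)$. By homogeneity, the offset width of $\varphi$ is

$$\mathfrak D(K;\lambda):=\mathbb E\operatorname{dist}(g,B)^2.$$

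### 2.1 Offset processes over heterogeneous sums

We run the heat flow on each component separately, and recombine the components in such a way that their Hessians add. The inequality then reduces to the subadditivity of $\operatorname{tr}A(I+A)^{-1}$, the degrees of freedom of ridge regression.

**Theorem 1** *(Subadditivity) Let $\varphi_1,\dots,\varphi_m$ be penalties on $\mathbb R^d$, and let $\varphi(v):=\inf\{\sum_j\varphi_j(v_j):\sum_jv_j=v\}$. Then*

$$\mathfrak D(\varphi)\le\sum_{j\in[m]}\mathfrak D(\varphi_j).$$

*In particular, (2) holds for all non-empty convex sets.*

*Proof* First add $\eta|v|^2/2$ to every $\varphi_j$, where $\eta>0$. This does not increase $\mathfrak D(\varphi_j)$. As $\eta\downarrow0$, the modified $u_\varphi$ increases pointwise to the original one. By (3) and monotone convergence, it suffices to treat the modified penalties.

For these, both $u_{\varphi_j}$ and $\kappa|\cdot|^2/2-u_{\varphi_j}$ are convex, where $\kappa=1/(1+\eta)<1$. So for $t>0$ the function $u_j(t,z):=\mathbb E\,u_{\varphi_j}(z+\sqrt t\,g)$ is smooth, and its Hessian $U_j$ in $z$ satisfies

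$$0\preceq U_j\preceq\kappa I,\qquad\partial_tu_j=\tfrac12\operatorname{tr}U_j.$$

Define

$$V_j(t,x):=\sup_z\Big\{u_j(t,z)-\tfrac12|z-x|^2\Big\},\qquad W(t,z):=\inf_x\Big\{\sum_jV_j(t,x)+\tfrac12|x-z|^2\Big\}.$$

The first objective is strongly concave. Its maximiser solves $z-\nabla u_j(t,z)=x$, and is smooth in $(t,x)$ by the implicit function theorem. We have $\nabla V_j=z-x$, and therefore

$$A_j:=\nabla^2V_j=(I-U_j)^{-1}-I\succeq0,\qquad\partial_tV_j=\tfrac12\operatorname{tr}U_j=\tfrac12\operatorname{tr}\big[A_j(I+A_j)^{-1}\big].$$

The second objective is then strongly convex. Its minimiser solves $x+\sum_j\nabla V_j(t,x)=z$ and is again smooth, and $\nabla W=z-x$. With $A:=\sum_jA_j$ evaluated at this minimiser, $\nabla^2W=A(I+A)^{-1}$ and $\partial_tW=\sum_j\partial_tV_j$. Since $(I+A)^{-1}\preceq(I+A_j)^{-1}$,

$$\tfrac12\operatorname{tr}\nabla^2W=\tfrac12\sum_j\operatorname{tr}\big[A_j(I+A)^{-1}\big]\le\tfrac12\sum_j\operatorname{tr}\big[A_j(I+A_j)^{-1}\big]=\partial_tW.$$

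Both $\nabla^2W$ and $\partial_tW$ are bounded, so we may differentiate under the expectation. It follows that $t\mapsto\mathbb E\,W(t,y+\sqrt{1-t}\,g)$ is non-decreasing on $(0,1]$, for every $y$.

Next we compare $W$ with $u_\varphi$. Jensen's inequality gives $u_j(t,\cdot)\ge u_{\varphi_j}$. For any $v_j$, the choice $z=x+v_j$ then yields $V_j(t,x)\ge\langle x,v_j\rangle-\varphi_j(v_j)$. With $v=\sum_jv_j$, we obtain

$$W(t,z)\ge\inf_x\big\{\langle x,v\rangle+\tfrac12|x-z|^2\big\}-\sum_j\varphi_j(v_j)=\langle z,v\rangle-\tfrac12|v|^2-\sum_j\varphi_j(v_j).$$

Thus $W(t,\cdot)\ge u_\varphi$. Using the monotonicity in $t$, and then $x=0$ in the definition of $W$,

$$\mathbb E\,u_\varphi(y+\sqrt{1-t}\,g)\le W(1,y)\le\sum_jV_j(1,0)+\tfrac12|y|^2.$$

By (3), $V_j(1,0)=\mathfrak D(\varphi_j)/2$. Let $t\downarrow0$ and take the supremum over $y$. □

Equality holds in (2) when the sets lie in mutually orthogonal subspaces. Convexity is essential. Indeed, enumerate the sign vectors $\xi_i\in\{-1,1\}^d$, and consider the finite sets $\{(iM,\xi_i)\}_i$ and $\{(-iM,0)\}_i$. As $M\to\infty$, the expression in Definition 1 tends to $0$ for each of them. Their sum contains every $(0,\xi_i)$, so for the sum it is at least $d/2$.

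### 2.2 Element-wise prices

We now replace the widths in the element-wise complexity by arbitrary prices.

**Definition 2** *(Price of an element)* For $\lambda\in[0,\infty)^m$ and the sets of (1), let

$$\mathfrak P_\lambda(s):=\inf\Big\{\sum_j\alpha_j\lambda_j:\ s=\sum_j\alpha_js_j,\ s_j\in K_j,\ \alpha_j\ge0\Big\},\qquad D_\lambda:=\sum_j\mathfrak D(K_j;\lambda_j).$$

For $\lambda_j=\mathfrak G(S_j)$, the price is at most the element-wise complexity $\mathfrak G_{\mathbb S}(s)$ of Reeve et al. The next result permits prices far below the widths, in exchange for a term proportional to $|s|$.

**Theorem 2** *(Localised element-wise bound) We have $\mathfrak D(\mathfrak P_\lambda)\le D_\lambda$. Moreover, there is a random variable $\zeta\ge0$ with $\mathbb E\zeta^2\le D_\lambda$ such that*

$$\langle g,s\rangle\le\mathfrak P_\lambda(s)+\zeta\,|s|\quad\text{for all }s\in\mathbb R^d.$$

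*Proof* The first claim is Theorem 1 for the penalties of Example 3. For the second, take $\zeta:=\sup_{|s|\le1}\{\langle g,s\rangle-\mathfrak P_\lambda(s)\}$. As $\mathfrak P_\lambda$ is even and positively homogeneous, the inequality holds and $\mathbb E\zeta^2=\mathfrak D(\mathfrak P_\lambda)$. □

## 3 Dimension reduction with relative error

Let $R$ be a $k\times d$ random matrix with independent isotropic rows of sub-Gaussian norm at most $\|R\|_{\psi_2}$. We rely on the following deviation inequality.

**Lemma 1** (Liaw et al. 2017) *For a bounded symmetric set $T\subset\mathbb R^d$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\sup_{s\in T}\big||Rs|-\sqrt k|s|\big|\le C\|R\|_{\psi_2}^2\Big(\mathfrak G(T)+\sqrt{\log(2/\delta)}\,\sup_{s\in T}|s|\Big).$$

**Theorem 3** *(Localised norm preservation) Fix prices $\lambda$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $s\in\overline{\mathbb S}$ satisfies*

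$$\big||Rs|-\sqrt k|s|\big|\le C\|R\|_{\psi_2}^2\Big(\mathfrak P_\lambda(s)+|s|\sqrt{D_\lambda+\log(2/\delta)}\Big).$$

*Proof* Let $D=D_\lambda+\log(2/\delta)$ and $T=\{s:\mathfrak P_\lambda(s)+\sqrt D|s|\le1\}$. This set has radius at most $D^{-1/2}$, and Theorem 2 gives $\mathfrak G(T)\le1+D^{-1/2}\mathbb E\zeta\le2$. Apply Lemma 1 to $T$ and use homogeneity. □

For comparison, suppose that every $S_j$ has radius at most $b$, and take $\lambda_j=\mathfrak G(S_j)+b\sqrt{2\log(2m)}$. By Gaussian concentration, the set $B$ of Example 3 has probability at least $1-1/(2m)$. The transport inequality $\mathbb E\operatorname{dist}(g,B)^2\le-2\log\mathbb P(g\in B)$ (Talagrand 1996) then gives $D_\lambda\le2$. For symmetric sets, this recovers Theorem 2 of Reeve et al. without its dependence on the largest width.

At the other extreme, $\mathfrak D(K_j;0)=\dim K_j$. A low dimensional component can thus be given price zero, and it then causes no additive error. Each component may take its own position between these extremes.

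## 4 Learning with heterogeneous votes

A class $\mathcal F$ of real functions *$\rho$-shatters* $\boldsymbol x=(x_1,\dots,x_n)$ if, for every $\xi\in\{-1,1\}^n$, some $f\in\mathcal F$ has $\xi_if(x_i)\ge\rho$ for all $i$. The margin dimension $\mathrm{VC}_\rho(\mathcal F)$ is the supremum of such $n$. For symmetric convex classes it equals the fat-shattering dimension.

This is the quantity that governs learning with a margin. Consider the distributions that some member of $\mathcal F$ separates with margin $\rho$. If $\mathrm{VC}_\rho(\mathcal F)\ge2$, the minimax expected error from $n$ examples is of order $\min\{1,\mathrm{VC}_\rho(\mathcal F)/n\}$ (Alon et al. 2021b). The fat-shattering dimension also yields uniform margin bounds, up to logarithmic factors (Bartlett 1998).

Write $\mathcal F|_{\boldsymbol x}=\{(f(x_i))_{i\in[n]}:f\in\mathcal F\}$. If a convex class $\rho$-shatters $\boldsymbol x$, then

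$$\mathcal F|_{\boldsymbol x}\supseteq[-\rho,\rho]^n,\tag{6}$$

since the convex hull of the $2^n$ witnesses has support function at least $\rho\|\cdot\|_1$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the vectors with zero sum. For a symmetric convex class, the *uniform offset width* is

$$\mathfrak D_n(\mathcal F):=\sup_{\boldsymbol x}\mathfrak D(\Pi\,\mathcal F|_{\boldsymbol x}),$$

where the sample may contain repeated points. Centring ensures that an intercept shared by all base classes is not counted $m$ times.

We need two lemmas. The first turns a large offset width into shattering.

**Lemma 2** *For every $\epsilon\in(0,1]$ there is $c_\epsilon>0$ with the following property. If $\mathcal F$ is symmetric and convex, and $\mathfrak D(\mathcal F|_{\boldsymbol x})\ge\epsilon n$ for a sample of size $n$, then $\mathrm{VC}_{c_\epsilon}(\mathcal F)\ge c_\epsilon n$.*

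*Proof* Let $v$ be the projection of $g$ onto the closure of $\mathcal F|_{\boldsymbol x}$. Then $\mathbb E|v|^2\le n$ and $\mathbb E\langle g,v\rangle\ge\epsilon n/2$. For $T=32/\epsilon^2$, Hölder's inequality gives

$$\mathbb E\sum_i|g_iv_i|\mathbf 1\{|v_i|>T\}\le T^{-1/2}\,\mathbb E\sum_i|g_i||v_i|^{3/2}\le T^{-1/2}3^{1/4}n\le\epsilon n/4.$$

Let $A\subseteq[-1,1]^n$ be obtained from $\mathcal F|_{\boldsymbol x}$ by clipping the coordinates to $[-T,T]$ and dividing by $T$. Then $\mathfrak G(A)\ge2tn$, where $t=\epsilon/(8T)$. If $N$ balls of radius $t\sqrt n$ cover $A$, then $\mathfrak G(A)\le tn+\sqrt{2n\log N}$. Hence $\log N\ge t^2n/2$.

Theorem 1 of Mendelson and Vershynin (2003) provides such a cover with $\log N\le C\ell\log(2/t)$. Here $\ell$ is the largest number of coordinates that admit levels $h_i$ such that $A$ realises every pattern of the alternatives "$\le h_i$" and "$\ge h_i+ct$". So $\ell\ge c_\epsilon n$.

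The unclipped functions realise the same patterns, with levels $Th_i$ and gap $ctT$. Half the difference of the witnesses for two opposite patterns belongs to $\mathcal F$ and has margin at least $ctT/2$. □

The second lemma reverses Theorem 1. Its proof is in the Appendix.

**Lemma 3** *(Reverse inequality) There is an absolute integer $L$ with the following property. Let $\mathcal F_j$ be bounded symmetric convex classes on domains $\mathcal X_j$, and let $\mathcal F$ consist of the functions $(z_1,\dots,z_m)\mapsto\sum_jf_j(z_j)$ with $f_j\in\mathcal F_j$. For every $n$, some sample $\boldsymbol x$ of $Ln$ points of $\prod_j\mathcal X_j$ satisfies*

$$\mathfrak D(\mathcal F|_{\boldsymbol x})\ge c\min\Big\{n,\ \sum_j\mathfrak D_n(\mathcal F_j)\Big\}.$$

### 4.1 Votes with given weights

Let $\mathcal H_j=-\mathcal H_j$ be a class of functions $\mathcal X_j\to[-1,1]$, which reads the input through a feature map $\psi_j:\mathcal X\to\mathcal X_j$. The votes with weights $\alpha\in\Delta_m$ form the class

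$$\mathcal F_\alpha:=\Big\{\sum_j\alpha_j\,f_j\circ\psi_j:\ f_j\in\operatorname{conv}\mathcal H_j\Big\},$$

and the convex union is $\overline{\mathcal H}=\bigcup_\alpha\mathcal F_\alpha$.

Call the feature maps *free* if $(\psi_1,\dots,\psi_m)$ maps $\mathcal X$ onto $\prod_j\mathcal X_j$. On $\mathcal X=\mathbb R^d$, selectors of disjoint groups of coordinates are free. So, almost surely, are independent Gaussian projections whose dimensions sum to at most $d$.

The quantity that replaces the weighted average is

$$\Sigma_n(\alpha,\rho):=\sum_{j\in[m]}\mathfrak D_n\Big(\frac{\alpha_j}{\rho}\operatorname{conv}\mathcal H_j\Big).$$

Our main result says that the margin dimension is the sample size at which this sum falls below order $n$.

**Theorem 4** *(Margin dimension of a heterogeneous vote) Let $\alpha\in\Delta_m$, $\rho>0$ and $\epsilon\in(0,1]$.*

1. *For any feature maps, if $\mathcal F_\alpha$ $\rho$-shatters $n\ge2$ points, then $\Sigma_n(\alpha,\rho)\ge n/4$.*
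2. *For free feature maps, if $\Sigma_n(\alpha,\rho)\ge\epsilon n$, then $\mathrm{VC}_{c_\epsilon\rho}(\mathcal F_\alpha)\ge c_\epsilon n$, where $c_\epsilon>0$ depends only on $\epsilon$.*

*Consequently, let $N_\alpha(\rho)$ be the supremum of all $n$ with $\Sigma_n(\alpha,\rho)\ge n/4$, or $0$ if there are none. For free feature maps,*

$$c\,N_\alpha(\rho/c)\le\mathrm{VC}_\rho(\mathcal F_\alpha)\le\max\{N_\alpha(\rho),1\}.$$

The constants do not depend on the classes, their number, the weights or the margin.

*Proof* Suppose that $\boldsymbol x$ is $\rho$-shattered, and set

$$K_j:=\rho^{-1}\,\Pi\,(\operatorname{conv}\mathcal H_j\circ\psi_j)|_{\boldsymbol x}.\tag{7}$$

By (6), $\sum_j\alpha_jK_j\supseteq\Pi[-1,1]^n$. Theorem 1 and (5) give

$$\Sigma_n(\alpha,\rho)\ge\sum_j\mathfrak D(\alpha_jK_j)\ge\mathfrak D\big(\Pi[-1,1]^n\big)\ge\frac{n-1}2\ge\frac n4.$$

For the second part, apply Lemma 3 to the classes $\alpha_j\rho^{-1}\operatorname{conv}\mathcal H_j$. As the maps are free, the resulting sample lifts to a sample $\boldsymbol x$ of $Ln$ points of $\mathcal X$ with $\mathfrak D(\rho^{-1}\mathcal F_\alpha|_{\boldsymbol x})\ge c\epsilon n$. Now apply Lemma 2. □

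Some condition on the maps is needed in the second part. If all the classes and all the maps coincide, then $\mathcal F_\alpha$ does not depend on $\alpha$ or $m$.

### 4.2 Votes with learned weights

In the convex union, the weights may depend on the labels. Theorem 2 bounds the gain from this freedom.

**Theorem 5** *(Margin dimension of the convex union) For free feature maps and $\rho\in(0,1]$,*

$$\sup_\alpha\mathrm{VC}_\rho(\mathcal F_\alpha)\le\mathrm{VC}_\rho(\overline{\mathcal H})\le C\sup_\alpha\mathrm{VC}_{c\rho}(\mathcal F_\alpha)+C\,\frac{\log(1+m\rho^2)}{\rho^2}.$$

The last term is at most $Cm$.

*Proof* Only the upper bound needs proof. Suppose that $\overline{\mathcal H}$ $\rho$-shatters $n$ points. We may assume $n\ge2$, since the last fraction is at least $\log2$. The sets $K_j$ of (7) have radius at most $b=\sqrt n/\rho$, and their convex union contains $\Pi[-1,1]^n$. Let $\lambda=n/32$. Theorem 2, with every price equal to $2\lambda$, and (5) give

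$$\sum_j\mathfrak D(K_j;2\lambda)\ge\frac{n-1}2-4\lambda\ge\frac n8.\tag{8}$$

Let $\zeta_j$ be the distance in Example 3 for $K_j$ at price $\lambda$. It is a 1-Lipschitz function of $g$. Put $d_j=\mathbb E\zeta_j^2\le n$ and $J=\{j:d_j>4\}$.

First take $j\notin J$. Whenever $\zeta_j\le\lambda/b$, we have $\sup_{v\in K_j}\langle g,v\rangle\le2\lambda$. As $\mathbb E\zeta_j\le2$, Gaussian concentration gives

$$\mathfrak D(K_j;2\lambda)\le\mathbb E\,\zeta_j^2\mathbf 1\{\zeta_j>\lambda/b\}\le Ce^{-cn\rho^2}.$$

If these terms contribute at least $n/16$ to (8), then $y=cn\rho^2$ satisfies $e^y-1\le ye^y\le Cm\rho^2$, and the bound follows. So we may assume that $\sum_{j\in J}d_j\ge n/16$.

For $j\in J$, let $a_j=d_j/\lambda$ and

$$Z_j:=\sup\big\{\langle g,v\rangle:\ v\in a_jK_j,\ |v|\le2\sqrt{d_j}\big\}.$$

Suppose that $Z_j\le d_j$. By rescaling, every $v\in aK_j$ with $|v|\le1$ then has $\langle g,v\rangle\le\max\{\lambda a,\sqrt{d_j}/2\}$, so $\zeta_j\le\sqrt{d_j}/2$. If this event had probability at least $1/2$, concentration about the median would give $\sqrt{d_j}\le\sqrt{d_j}/2+1$, contradicting $d_j>4$.

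Hence $\mathbb EZ_j\ge d_j/2$. Multiplying near-maximisers by $1/8$ shows that $\mathfrak D(a_jK_j)\ge d_j/16$.

Choose $J'\subseteq J$ with $n/16\le\sum_{j\in J'}d_j\le2n$. Then $\sum_{j\in J'}a_j\le64$, so some $\alpha\in\Delta_m$ has $\alpha_j\ge a_j/64$ for all $j\in J'$. It satisfies $\Sigma_n(\alpha,\rho/64)\ge n/256$, and Theorem 4 gives $\mathrm{VC}_{c\rho}(\mathcal F_\alpha)\ge cn$. □

### 4.3 Consequences for random projection ensembles

Reeve et al. experiment with $\tanh$ units on random projections of varying dimension. Accordingly, let

$$\mathcal H_j=\{z\mapsto\tanh(\langle w,z\rangle+v):\ w\in\mathbb R^{k_j},\ v\in\mathbb R\}.$$

In this subsection, implied constants depend on $\max_jk_j$ only.

**Corollary 1** *Suppose that the feature maps are free and $\rho\le1/2$, and let $q_j=2k_j/(2k_j+1)$. Then $\mathrm{VC}_\rho(\mathcal F_\alpha)\asymp n_*$, where $n_*$ is the positive solution of*

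$$\sum_j\min\Big\{\frac{\alpha_j\sqrt n}{\rho},\ \Big(\frac{\alpha_j\sqrt n}{\rho}\Big)^{q_j}\Big\}=n.\tag{9}$$

*Proof* Fix $j$ and drop the index. On a finite sample, $\mathcal H$ has the same closed convex hull as the $\pm1$-valued halfspaces. We claim that, for $n\ge2$ and $\tau=a\sqrt n$,

$$\mathfrak D_n(a\operatorname{conv}\mathcal H)\asymp\min\{n,\tau,\tau^q\}.\tag{10}$$

Halfspaces have $L_2$ covering numbers $O(t^{-2k})$ at radius $t$ (Matoušek 1999, Lemma 5.14). Their convex hull therefore has log-covering numbers $O(t^{-2k/(k+1)})$ (van der Vaart and Wellner 1996, Theorem 2.6.9). Let $K=a\Pi(\operatorname{conv}\mathcal H)|_{\boldsymbol x}$ and $Z_r=\sup\{\langle g,v\rangle:v\in K,\ |v|\le r\}$. Dudley's integral gives $\mathbb EZ_r\lesssim\tau^{k/(k+1)}r^{1/(k+1)}$.

The choice $r=\tau$ and (4) give $\mathfrak D(K)\lesssim\tau$. Also, $\langle g,v\rangle\le Z_r\max\{1,|v|/r\}$ on $K$, so $\mathfrak D(K)\le2\mathbb EZ_r+r^{-2}\mathbb EZ_r^2$. Since $\operatorname{Var}Z_r\le r^2$, the choice $r^2=\tau^q$ gives $\mathfrak D(K)\lesssim\tau^q+1$. This proves the upper bound in (10).

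Conversely, votes of halfspaces shatter $\ell$ points with margin of order $\ell^{-(k+1)/(2k)}$ (Alon et al. 2021a). For $2\le\ell\le n$, repeat these points as evenly as possible to form a sample of size $n$. Before centring, the restricted class contains an $\ell$-dimensional cube with half-side of order $\tau\ell^{-1/q}$, whose span contains the constants. By (5), the offset width is $\gtrsim\ell\min\{1,\tau\ell^{-1/q}\}$. Taking $\ell\asymp\min\{n,\max\{2,\tau^q\}\}$ completes (10).

The left side of (9), divided by $\sqrt n$, is non-increasing in $n$. So multiplying that side, or $\rho$, by a constant changes $n_*$ by at most a constant factor. Both $n_*$ and $\mathrm{VC}_\rho(\mathcal F_\alpha)$ are at least $1$, and Theorem 4 finishes the proof. □

Suppose now that all $k_j$ equal $k$, and that every non-zero weight is at least $\rho/\sqrt{n_*}$. Then

$$\mathrm{VC}_\rho(\mathcal F_\alpha)\asymp\big(\|\alpha\|_q/\rho\big)^{2k/(k+1)},\qquad q=\frac{2k}{2k+1}<1.$$

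The weights enter through a quasi-norm that rewards concentration. The left side of (9) is concave in $\alpha$, so for equal $k_j$ it is largest at uniform weights. Theorem 5 then gives

$$\mathrm{VC}_\rho(\overline{\mathcal H})\asymp m^{1/(k+1)}\rho^{-2k/(k+1)}\qquad\text{for }m\le\rho^{-2}.$$

By contrast, the weighted average of the widths is of order $n^{-1/2}$. It yields the estimate $\rho^{-2}$ for every $m$ and $\alpha$.

## 5 Relation to previous work and discussion

Theorem 4 explains when averaging is correct. Let

$$G_n(\alpha):=\sum_j\alpha_j\sup_{\boldsymbol x}\frac{\mathfrak G(\Pi\mathcal H_j|_{\boldsymbol x})}{n}$$

be the centred version of the uniform element-wise complexity of Reeve et al. By (4),

$$\frac{2G_n(\alpha)}\rho-\frac{|\alpha|^2}{\rho^2}\le\frac{\Sigma_n(\alpha,\rho)}n\le\frac{2G_n(\alpha)}\rho.$$

The right inequality recovers the familiar criterion: no $n\ge2$ points are shattered with a margin above $8G_n(\alpha)$. The left inequality gives a converse for free maps. If $|\alpha|\le\rho\le G_n(\alpha)$, then $cn$ points are shattered with margin $c\rho$. So the average is sharp, for every choice of base classes, once the effective number $|\alpha|^{-2}$ of components reaches $\rho^{-2}$. Corollary 1 shows that it can be polynomially loose below that point.

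Our results also give a statement that involves only shattering.

**Corollary 2** *For symmetric convex classes $\mathcal F,\mathcal G$ on a common domain and any $\rho>0$,*

$$\mathrm{VC}_\rho(\mathcal F+\mathcal G)\le C\max\{\mathrm{VC}_{c\rho}(\mathcal F),\mathrm{VC}_{c\rho}(\mathcal G)\}.$$

*Proof* Suppose that the sum $\rho$-shatters a sample $\boldsymbol x$ of size $n$. By (2), (5) and (6), one of $\rho^{-1}\mathcal F|_{\boldsymbol x}$ and $\rho^{-1}\mathcal G|_{\boldsymbol x}$ has offset width at least $n/4$. Apply Lemma 2. □

A direct use of the covering bound of Mendelson and Vershynin requires bounded classes and loses a factor $\log(1/\rho)$. Corollary 2 has neither restriction.

The same inequality applies to additive regression with an arbitrary fixed design.

**Corollary 3** *Let $Y=f^*+\sigma g\in\mathbb R^d$, and let $\hat f$ minimise $|Y-f|^2+2\sigma\mathfrak P_\lambda(f)$. Then*

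$$\mathbb E|\hat f-f^*|^2\le\inf_f\big\{|f-f^*|^2+2\sigma\mathfrak P_\lambda(f)\big\}+\sigma^2\sum_j\mathfrak D(K_j;\lambda_j).$$

*Proof* By strong convexity of the objective, for every $f$,

$$|\hat f-f^*|^2-|f-f^*|^2-2\sigma\mathfrak P_\lambda(f)\le2\sigma\langle g,\hat f-f\rangle-|\hat f-f|^2-2\sigma\mathfrak P_\lambda(\hat f).$$

The right side has expectation at most $\sigma^2\mathfrak D(\mathfrak P_\lambda)$. Apply Theorem 2. □

Two limits should be noted. Theorem 4 is a worst-case statement over samples, so a particular distribution may be easier. Also, our lower bound does not cover overlapping feature groups, where the answer must depend on the pattern of overlap.

## 6 Conclusions

Offset widths are subadditive over convex sums and unions, with no condition on how the components are placed. This localises the element-wise analysis of random projections. For classes that read different features the inequality can be reversed, and it determines the margin dimension of every weighted vote up to absolute constants in dimension and margin. The weighted average of widths is the first order term of this law.

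## Appendix

*Proof of Lemma 3* For each class we construct a random sample on which the class gives an unbiased estimate of a multiple of a random sign vector. We then add these estimates. The first step replaces Gaussian noise by signs, by repeating sample points.

*One class.* Fix $j$ and drop the index. Choose $x_1,\dots,x_n$ so that the closure $K$ of $\Pi\mathcal F|_{\boldsymbol x}$ has $\mathfrak D(K)\ge\mathfrak D_n(\mathcal F)/2$. Let $v=v(g)$ be the projection of $g$ onto $K$, and let $a=\mathbb E\langle g,v\rangle$. Then $\mathfrak D(K)\le2a$, and

$$\mathbb E|v|^2\le\min\{a,16a^2\}.\tag{11}$$

The first bound holds because $\langle g-v,v\rangle\ge0$. For the second, let $r$ be the radius of $K$. Applying (5) to a segment gives $a\ge\min\{r,1\}/4$. Now use $|v|\le r$ if $r\le1$, and the first bound otherwise.

Independently for each $i$, generate an integer $T_i$ and a list of $T_i^2$ signs, with sum $\sigma_i$, by tossing a fair coin.

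- On heads, set $T_i=\lceil|g_i|\rceil$. Give the signs the density $1+g_i\operatorname{sign}(\sigma_i)/(2\mu_{T_i})$ relative to fair signs. Here $\mu_t\ge t/2$ is the mean absolute value of a sum of $t^2$ fair signs.
- On tails, take $T_i=t$ with probability $2^{-t}$ for $t\ge1$, and use fair signs, independently of $g_i$.

Then $\mathbb E[\sigma_i\mid g]=g_i/4$. By the symmetry of $g_i$, the signs are independent and fair given $(T_i)_{i\in[n]}$.

Given $T_i=t$ and its signs, the density of $g_i$ relative to the standard Gaussian law is at most $1+2^{t+1}\mathbf 1\{\lceil|g_i|\rceil=t\}$. This function has Gaussian $L_2$ norm at most $C$, uniformly in $t$.

Let $\mathcal A$ be the $\sigma$-field generated by all the $T_i$ and all the signs, and put $\bar v=\mathbb E[v\mid\mathcal A]\in K$. By Cauchy–Schwarz,

$$\big(\mathbb E[v_i\mid\mathcal A,(g_l)_{l\ne i}]\big)^2\le C\,\mathbb E[v_i^2\mid(g_l)_{l\ne i}].$$

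The right side is independent of $T_i$, and $\mathbb ET_i^4\le C$. Using Jensen's inequality for the second claim, we obtain

$$\mathbb E\sum_i\sigma_i\bar v_i=\frac a4,\qquad\mathbb E\sum_iT_i^2\bar v_i^2\le C\,\mathbb E|v|^2.\tag{12}$$

Let $M=\sum_iT_i^2$ and $N=Ln$. If $N\ge2\mathbb EM$, then $\mathbb E[M\mathbf 1\{M>N\}]\le4\operatorname{Var}(M)/N\le C/L$. Since $|\sigma_i|\le T_i^2$, Cauchy–Schwarz with (11) and (12) gives

$$\mathbb E\Big[\mathbf 1\{M>N\}\sum_i|\sigma_i\bar v_i|\Big]\le\frac{Ca}{\sqrt L}\le\frac a8,\tag{13}$$

once $L$ is a large enough absolute constant.

We now fill $N$ slots, each with a pair of points and a sign. Suppose first that $M\le N$. Each of the $T_i^2$ signs belonging to $i$ receives a slot with the pair $(x_i,x_{i'})$, where $i'$ is a fresh uniform index in $[n]$. The remaining slots receive the pair $(x_1,x_1)$ and fresh fair signs. If $M>N$, every slot is filled in the latter way.

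Let $\Lambda$ be the list of pairs and $\xi$ the vector of signs. Let $w\in\mathbb R^N$ have the entry $\bar v_i-\bar v_{i'}$ at a slot holding $(x_i,x_{i'})$. Then $\xi$ is uniform and independent of $\Lambda$. Up to closure, $w$ lists the differences of a member of $\mathcal F$ across the pairs. As $\bar v$ has zero sum, (11)–(13) give

$$b:=\mathbb E\langle\xi,w\rangle\ge\frac a8\ge\frac{\mathfrak D_n(\mathcal F)}{32},\qquad\mathbb E|w|^2\le2\,\mathbb E\sum_iT_i^2\bar v_i^2+2L\,\mathbb E|\bar v|^2\le Cb.$$

Finally, permute the slots uniformly at random. In each slot independently, with probability $1/2$, swap the pair and negate the corresponding entries of $\xi$ and $w$. All the properties above persist. The law of $(\xi,w)$ is now invariant under signed permutations, so

$$\mathbb E[w\mid\xi]=(b/N)\,\xi.\tag{14}$$

*All classes together.* Draw a single uniform $\xi$. Given $\xi$, draw the pairs $(\Lambda_j,w_j)$ independently from their conditional laws. Each $\Lambda_j$ is independent of $\xi$, so the whole family $(\Lambda_j)_j$ is independent of $\xi$.

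The first and second members of the pairs form two samples $\boldsymbol x,\boldsymbol x'$ of $N$ points in $\prod_j\mathcal X_j$. Let $\mathcal F$ again denote the class of sums. The vector $w=\sum_jw_j$ lies in the closure of $\mathcal F|_{\boldsymbol x}+\mathcal F|_{\boldsymbol x'}$. With $B=\sum_jb_j$, conditional independence and (14) give

$$\mathbb E\langle\xi,w\rangle=B,\qquad\mathbb E|w|^2\le B^2/N+CB,$$

where we may take $C\ge1$.

Multiply the entries of $\xi$ by fresh independent half-normal variables. The result is a standard Gaussian vector independent of $(\boldsymbol x,\boldsymbol x')$. Testing the offset width with $sw$, where $s=(B/N+C)^{-1}\le1$, gives

$$\mathbb E\,\mathfrak D\big(\mathcal F|_{\boldsymbol x}+\mathcal F|_{\boldsymbol x'}\big)\ge\big(2\sqrt{2/\pi}-1\big)sB\ge c\min\{N,B\}.$$

Some realisation of $(\boldsymbol x,\boldsymbol x')$ attains this bound. By Theorem 1, one of $\mathfrak D(\mathcal F|_{\boldsymbol x})$ and $\mathfrak D(\mathcal F|_{\boldsymbol x'})$ is at least half of it. Since $B\ge\sum_j\mathfrak D_n(\mathcal F_j)/32$, the lemma follows. □

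## References

Alon, N., Gonen, A., Hazan, E., & Moran, S. (2021a). Boosting simple learners. In: STOC.

Alon, N., Hanneke, S., Holzman, R., & Moran, S. (2021b). A theory of PAC learnability of partial concept classes. In: FOCS.

Amelunxen, D., Lotz, M., McCoy, M. B., & Tropp, J. A. (2014). Living on the edge: Phase transitions in convex programs with random data. *Information and Inference, 3*.

Attias, I., & Kontorovich, A. (2024). Fat-shattering dimension of k-fold aggregations. *Journal of Machine Learning Research, 25*.

Backhoff-Veraguas, J., Beiglböck, M., Huesmann, M., & Källblad, S. (2020). Martingale Benamou–Brenier: A probabilistic perspective. *Annals of Probability, 48*.

Bartlett, P. L. (1998). The sample complexity of pattern classification with neural networks. *IEEE Transactions on Information Theory, 44*.

Cortes, C., Mohri, M., & Syed, U. (2014). Deep boosting. In: ICML, pp. 1179–1187.

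da Cunha, A., Larsen, K. G., & Zou, L.-Y. (2026). Boosting and the expressive power of simple weak learners via the γ-VC dimension. arXiv:2610.10383.

Høgsgaard, M. M. (2026). Tight generalization bound for AdaBoost. arXiv:2607.26838.

Koltchinskii, V., & Panchenko, D. (2005). Complexities of convex combinations and bounding the generalization error in classification. *Annals of Statistics, 33*.

Koltchinskii, V., & Yuan, M. (2010). Sparsity in multiple kernel learning. *Annals of Statistics, 38*.

Liang, T., Rakhlin, A., & Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. In: COLT.

Liaw, C., Mehrabian, A., Plan, Y., & Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In: Geometric Aspects of Functional Analysis, pp. 277–299.

Matoušek, J. (1999). *Geometric Discrepancy*. Springer.

Mendelson, S., & Vershynin, R. (2003). Entropy and the combinatorial dimension. *Inventiones Mathematicae, 152*.

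Reeve, H. W. J., Kabán, A., & Bootkrajang, J. (2024). Heterogeneous sets in dimensionality reduction and ensemble learning. *Machine Learning, 113*, 1683–1704.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East Journal of Theoretical Statistics, 48*.

Rudelson, M., & Vershynin, R. (2006). Combinatorics of random processes and sections of convex bodies. *Annals of Mathematics, 164*.

Sadhanala, V., & Tibshirani, R. J. (2019). Additive models with trend filtering. *Annals of Statistics, 47*.

Spencer, J. (1985). Six standard deviations suffice. *Transactions of the American Mathematical Society, 289*.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis, 6*.

van der Vaart, A. W., & Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
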